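\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\exc}{\delta\mathcal{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gstar}{g^\star}
\newcommand{\fhat}{\widehat f}
\newcommand{\ecvx}{\varepsilon_{\mathrm{cvx}}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
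\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Price of a Link Function: Optimal Polynomial-Time Learning for Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth convex surrogate for structured prediction consists of a potential, which controls calibration, and a link, which controls the approximation error. We determine which links can be learned efficiently, with or without a convex surrogate. To every Lipschitz link and discrete loss we associate a concave function $\omega$, defined by a finite-dimensional problem. For linear scores of $\ell_1$ norm at most $D$ and arbitrary input distributions, the best excess risk achievable in polynomial time from $n$ examples is $\omega(D^2/n)$, up to logarithmic factors in the argument, throughout the range $D^2\le n\le D^4/\mathrm{polylog}(D)$. The upper bound is attained by one pass of least squares on pseudo-labels, and also holds for kernel methods. The lower bound holds unconditionally for statistical query algorithms, and for all polynomial-time algorithms under a bipartite planted clique conjecture. Thus $\omega(0)$ is the exact risk lost by requiring polynomial time. We also give an exact formula for the risk lost by requiring a convex surrogate, and show that it can be strictly larger.
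\end{abstract}

\section{Introduction}

In structured prediction the outputs are discrete and the task loss is hard to minimize directly. The usual remedy is to fit a vector-valued score $g(x)$ with a convex surrogate loss, and then to decode the score into an output \cite{ciliberto,osokin}.

Nowak-Vila, Bach and Rudi \cite{nbr} showed that surrogates which estimate the Bayes risk are Bregman divergences composed with a link function. The potential of the divergence determines the calibration function. The link determines which conditional distributions are represented by scores of small norm, and hence the approximation error. One would therefore like to choose the link to fit the data. However, their framework assumes that the composite loss is convex, and their learning guarantee is for the canonical link. This leaves a basic question open. \emph{Given a link that describes the data, how well can an efficient algorithm predict, and is a convex surrogate the right way to do it?}

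In this paper we answer the question with a single object, the \emph{modulus} $\omega$ of the link, which we define in Sec.~\ref{sec:framework} after fixing the setting in Sec.~\ref{sec:setting}. Draw a score $V$ from an arbitrary prior, and a label $Y$ according to the link. Up to a concave envelope, $\omega(s)$ is the largest amount of task loss saved by knowing $V$, among priors for which $\E[V|Y]$ has variance at most $s$.

Our main results are in Sec.~\ref{sec:analysis}. For every link, a one-pass algorithm reaches excess risk $\omega(\beta D^2/n)$, where $D$ bounds the norm of the true score and $\beta$ is a constant or a logarithm (Thm.~\ref{th:upper}). For $\ell_1$-bounded linear scores and $n$ up to about $D^4$, no efficient learner does better, apart from logarithmic factors (Thm.~\ref{th:lower}). The risk $\omega(0)$ is then exactly the price of polynomial time (Cor.~\ref{cor:exact}). The price of using a convex surrogate is given by the same formula, with a martingale condition relaxed to the convex order (Thm.~\ref{th:convex}). In Sec.~\ref{sec:examples} we study specific links. We find a polynomial link that is learnable at rate $n^{-1/4}$ but admits no convex surrogate, and a smooth invertible link that is not efficiently learnable in the above range.

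Earlier work gives sufficient conditions on the link, or fixes the input distribution. The convexity of a given composite loss is characterized in \cite{reid,vernet}. Monotone links are learned by Perceptron-like updates \cite{kivinen,isotron,kakade,juditsky}, and such updates are known to outperform convex surrogates under Massart noise \cite{dgt,perspectron}. For Gaussian inputs, $\E[V|Y]$ is the statistic behind sliced inverse regression \cite{li}. Its vanishing is the first step in the definition of the generative exponent \cite{damian}, and it produces computational gaps in sparse models \cite{wang,bb}. To our knowledge, no earlier result gives matching computational bounds for arbitrary links and arbitrary input distributions.

We borrow two techniques. Choosing a decision and an update jointly by a minimax argument is the idea of exploration by optimization \cite{ls,lg}. Our reduction follows the scheme of \cite{mawu,bb}, which turns a planted graph into a Gaussian matrix and then rotates it. The new step is to sample the rotation from the posterior of the score. Its norm is then controlled by the variance of $\E[V|Y]$, which is why the two bounds meet.

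\section{Setting}\label{sec:setting}

\subsection{Supervised Learning with a Discrete Loss}

Let $\calY$ and $\calZ$ be finite sets of labels and outputs, and let $L:\calZ\times\calY\to[0,1]$ be a loss. As in \cite{nbr}, we fix an affine decomposition
\[
L(z,y)=\langle\psi(z),\phi(y)\rangle+c
\]
in a Euclidean space, and set $c_\psi=\max_z\|\psi(z)\|$ and $c_\phi=\max_y\|\phi(y)\|$. For $q\in\Prob(\calY)$ let $\mu(q)=\E_{Y\sim q}\phi(Y)$. These vectors form the marginal polytope $\calM$.

The learner receives $n$ independent examples from a distribution $\rho$ on $\calX\times\calY$. The excess risk of a possibly randomized predictor $f$ is
\[
\exc(f)=\E L(f(X),Y)-\inf_{f'}\E L(f'(X),Y).
\]

\subsection{Links and Hypothesis Spaces}

Let $K\subset\R^d$ be a compact convex set of scores with $0$ in its interior. By rescaling, we assume that $K$ lies in the Euclidean unit ball. A \emph{link} is any Lipschitz map $\sigma:K\to\calM$. It plays the role of $t^{-1}$ in \cite{nbr}, but it need not be injective or monotone.

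The distribution $\rho$ is \emph{well specified with score $\gstar$} if, almost surely,
\[
\gstar(X)\in K\qquad\text{and}\qquad \E[\phi(Y)|X]=\sigma(\gstar(X)).
\]
Nothing else is assumed about the inputs or the labels. In this case $\exc(f)=\E\, r(f(X),\gstar(X))$, where
\[
r(z,v)=\langle\psi(z),\sigma(v)\rangle-\min_{z'}\langle\psi(z'),\sigma(v)\rangle\in[0,1].
\]
For $\alpha\in\Prob(\calZ)$ we write $r(\alpha,v)=\E_{z\sim\alpha}r(z,v)$. We consider two families of well-specified distributions, each with a constant $\beta$.
\begin{itemize}
\item[-] \emph{Kernel scores, $\calP_{\mathrm{ker}}(D)$.} The coordinates of $\gstar$ lie in the reproducing kernel Hilbert space (RKHS) of a kernel with $\mathsf k(x,x)\le\kappa^2$, and $\sum_a\|\gstar_a\|^2\le D^2$. We set $\beta=\kappa^2$.
\item[-] \emph{$\ell_1$-bounded scores, $\calP_1(p,D)$.} Here $\calX=[-1,1]^p$ and $\gstar(x)=Wx$ with $\|W\|_1=\sum_{a,j}|W_{aj}|\le D$. We set $\beta=e(1+2\log p)$.
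\end{itemize}
In statements about running time and in $O(\cdot)$ notation, the loss and the link are fixed and known, while $n$, $p$ and $D$ grow. We assume that $\sigma$ and the projection onto $K$ can be computed in polynomial time.

\section{Pseudo-Label Framework}\label{sec:framework}

\subsection{The Modulus of a Link}

A triple of random variables $(U,V,Y)$, with $V\in K$ and $Y\in\calY$, is \emph{admissible} if $\E[\phi(Y)|U,V]=\sigma(V)$. One should think of $V$ as the true score and of $U$ as what the learner already knows. We attach two numbers to the triple:
\[
R=\E\min_{z\in\calZ}\E[r(z,V)\,|\,U],\qquad
\Delta=\E\big\|\E[V|U,Y]-\E[V|U]\big\|^2 .
\]
The first is the excess risk of the best decision based on $U$. The second measures how far one label moves the posterior mean of the score. Both lie in $[0,1]$. When $U$ is constant we speak of an admissible \emph{pair} $(V,Y)$.

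\begin{definition}[Modulus]
The modulus of the link $\sigma$ for the loss $L$ is
\[
\omega(s)=\sup\{R:\ (U,V,Y)\text{ admissible},\ \Delta\le s\},\qquad s\ge0.
\]
\end{definition}

The definition involves neither a surrogate nor a hypothesis space. The next lemma, proved in Appendix~\ref{app:modulus}, shows that the problem is finite-dimensional.

\begin{lemma}\label{lem:omega}
The function $\omega$ is concave, non-decreasing and continuous. The supremum is attained by a triple in which $U\in\{1,2,3\}$ and $V$ takes a number of values bounded independently of $s$.
\end{lemma}

\begin{example}[Binary classification]\label{ex:binary}
Let $\calY=\calZ=\{-1,1\}$ with the 0-1 loss, $\phi(y)=y$ and $K=[-1,1]$. For the logistic link $\sigma=\tanh$, taking $V$ uniform on $\{-t,t\}$ gives $R=\frac12\tanh t$ and $\Delta\le t^4$. Hence $\omega(s)\ge\frac12\tanh(s^{1/4})$ for $s\le1$.

For $\sigma(v)=2v^2-1$, let $V$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\Delta=0$ and $R=\frac12$, so $\omega(0)=\frac12$.
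\end{example}

\subsection{Pseudo-Labels}

Let $\calA=\{(v,q)\in K\times\Prob(\calY):\mu(q)=\sigma(v)\}$, a compact set. For $\lambda\ge0$ define
\[
\omega^\sharp(\lambda)=\max_{s\ge0}\{\omega(s)-\lambda s\}.
\]
The following theorem takes the place of the calibration inequality of a surrogate. From any current guess $u$ of the score, one can choose a decision and turn the label into a new guess $m_u(y)$. Any excess risk above $\omega^\sharp(\lambda)$ is then paid for by progress towards the true score.

\begin{theorem}[Existence of pseudo-labels]\label{th:pseudo}
For every $\lambda\ge0$ and $u\in\R^d$ there are $\alpha_u\in\Prob(\calZ)$ and $m_u:\calY\to K$, measurable in $u$, such that for all $(v,q)\in\calA$,
\begin{equation}\label{eq:pseudo}
r(\alpha_u,v)\le\omega^\sharp(\lambda)+\lambda\,\E_{Y\sim q}\big[\|u-v\|^2-\|m_u(Y)-v\|^2\big].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:modulus}. The pair $(\alpha_u,m_u)$ solves a convex program in $|\calZ|+d|\calY|$ variables.

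Our method runs online least squares on these pseudo-labels. We describe it for both families at once. For kernel scores, $\Theta$ lives in the vector-valued RKHS, and $h\otimes x$ denotes $h\,\mathsf k(x,\cdot)$ for $h\in\R^d$. For $\ell_1$-bounded scores, $\Theta\in\R^{d\times p}$ carries the entrywise $\ell_a$ norm with $a=2+2\log p$, and $h\otimes x=hx^\top$. In both cases let $\Phi(\Theta)=\frac12\|\Theta\|^2$. We read $g=\nabla\Phi(\Theta)$ as a score function through $\langle h,g(x)\rangle=\langle g,h\otimes x\rangle$.

\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Learning.} Set $\Theta_1=0$. For $t=1,\dots,n$, let $g_t=\nabla\Phi(\Theta_t)$, $u_t=g_t(x_t)$, and
\[
\Theta_{t+1}=\Theta_t-\beta^{-1}\big(u_t-m_{u_t}(y_t)\big)\otimes x_t .
\]
Return $\widehat g=g_T$, with $T$ uniform in $\{1,\dots,n\}$.

\medskip
\textbf{Inference.} On input $x$, draw $\fhat(x)$ from $\alpha_{\widehat g(x)}$.
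\end{tcolorbox}

Stochastic gradient descent on a surrogate $S$ would use the direction $\nabla S(u,y)$ in place of $u-m_u(y)$. Here the direction need not be a gradient.

\section{Theoretical Analysis}\label{sec:analysis}

We first bound the risk of this method by the modulus. We then show that efficient methods cannot improve on it, and finally compare it with convex surrogates.

\subsection{Learning Guarantee for an Arbitrary Link}

\begin{theorem}[Upper bound]\label{th:upper}
Let $\rho$ belong to $\calP_{\mathrm{ker}}(D)$ or $\calP_1(p,D)$. Let $\lambda$ be a supergradient of $\omega$ at $\beta D^2/n$. Then
\[
\E\,\exc(\fhat)\le\omega\Big(\frac{\beta D^2}{n}\Big).
\]
For $\calP_1(p,D)$ with $D\ge1$, the same bound plus $1/n$ is achieved in time polynomial in $n$, $p$ and $D$.
\end{theorem}

\begin{proof}
For $g=\nabla\Phi(\Theta)$ and $h\in\R^d$ we have
\begin{equation}\label{eq:smooth}
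\Phi(\Theta+h\otimes x)\le\Phi(\Theta)+\langle h,g(x)\rangle+\tfrac\beta2\|h\|^2 .
\end{equation}
In the RKHS this follows by expanding the square. In the $\ell_1$ case, $\frac12\|\cdot\|_a^2$ is $(a-1)$-smooth for the norm $\|\cdot\|_a$, as in the analysis of $p$-norm algorithms \cite{gentile}, and $\|hx^\top\|_a^2\le p^{2/a}\|h\|^2\le e\|h\|^2$.

Let $B_t=\Phi(\Theta_t)-\langle\gstar,\Theta_t\rangle+D^2/2$. Since $\langle\gstar,\Theta\rangle\le D\|\Theta\|$, we have $B_t\ge\frac12(\|\Theta_t\|-D)^2\ge0$. Write $v_t=\gstar(x_t)$ and $m_t=m_{u_t}(y_t)$. By \eqref{eq:smooth},
\begin{equation}\label{eq:step}
2\beta(B_t-B_{t+1})\ge2\langle u_t-m_t,u_t-v_t\rangle-\|u_t-m_t\|^2=\|u_t-v_t\|^2-\|m_t-v_t\|^2 .
\end{equation}
As $B_1=D^2/2$, the right-hand sides sum to at most $\beta D^2$.

Given $x_t$ and the past, the label $y_t$ has a law $q_t$ with $(v_t,q_t)\in\calA$. Averaging \eqref{eq:pseudo} over $t$ and taking expectations gives
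\[
\E\,\exc(\fhat)=\frac1n\sum_{t=1}^n\E\, r(\alpha_{u_t},v_t)\le\omega^\sharp(\lambda)+\lambda\frac{\beta D^2}n=\omega\Big(\frac{\beta D^2}n\Big).
\]
The last equality is the choice of $\lambda$. The running time is treated in Appendix~\ref{app:modulus}.
\end{proof}

\begin{remark}[Approximation error]
Suppose only that $\rho(\cdot|x)$ is at total variation distance $\eta(x)$ from a law with moments $\sigma(\gstar(x))$, and let $\eta=\E\,\eta(X)$. Exchanging the two laws changes the conditional excess risk by at most $2\eta(x)$, and $\E\|m_u(Y)-v\|^2$ by at most $4\eta(x)$. With $\lambda$ chosen at $\beta D^2/n+4\eta$, the same proof gives $\E\,\exc(\fhat)\le\omega(\beta D^2/n+4\eta)+2\eta$.
\end{remark}

\subsection{Optimality among Efficient Algorithms}

We prove the converse in two models of computation. The first is that of all learners which run in polynomial time and return a predictor that can be evaluated in polynomial time. Here we use the $k$-part bipartite planted clique conjecture of Brennan and Bresler \cite{bb}, in its non-uniform form.

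\begin{assumption}[Bipartite planted clique]\label{as:bpc}
Consider binary matrices with $M'$ columns and $bN$ rows, the rows being divided into $b$ blocks of size $N$. Under $H_0$ the entries are independent fair bits. Under $H_1$, one uniform row from each block and a uniform set of $k$ columns are also selected, and the entries where they meet are set to $1$. Suppose that $bN$ and $M'$ tend to infinity and are polynomially related, that $b=o(\sqrt{bN})$, and that $k=o(\sqrt{M'})$. Then every family of polynomial-size randomized circuits distinguishes $H_0$ from $H_1$ with advantage $o(1)$.
\end{assumption}

The second model is that of statistical queries \cite{feldman}, and it needs no assumption. The learner has unlimited computation, but sees $\rho$ only through the oracle $\mathrm{VSTAT}(n)$. Given a function $\calX\times\calY\to[0,1]$ with mean $w$ under $\rho$, this oracle may return any number within $\max\{1/n,\sqrt{w(1-w)/n}\}$ of $w$.

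\begin{theorem}[Lower bound]\label{th:lower}
Fix any link and any loss. Let $p=dn^{18}+3$, and let $D=D_n$ satisfy $n^{1/4}\log^5n\le D\le n^{1/2}$. Then
\[
\sup_{\rho\in\calP_1(p,D)}\E\,\exc(\fhat)\ \ge\ (1-o(1))\;\omega\Big(\frac{D^2}{n\log^8n}\Big)
\]
in each of the following cases.
\begin{itemize}
\item[(1)] Assumption~\ref{as:bpc} holds, and $\fhat$ is produced from $n$ examples by a polynomial-time learner.
\item[(2)] $\fhat$ is produced from at most $n^{(\log n)/4}$ queries to $\mathrm{VSTAT}(n)$, with worst-case valid answers.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The learner may know $\sigma$ and may return a predictor of any form. By concavity of $\omega$, the bounds of Thms.~\ref{th:upper} and~\ref{th:lower} differ by a factor $O(\log^9n)$. By continuity, they have the same limit when $D^2\log n/n\to0$.

\begin{corollary}[Exact price of polynomial time]\label{cor:exact}
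Suppose that Assumption~\ref{as:bpc} holds, $p=dn^{18}+3$ and $n^{1/4}\log^5n\le D\le n^{1/2}/\log n$. Over $\calP_1(p,D)$, the minimax excess risk tends to $0$. The smallest limiting worst-case excess risk of a polynomial-time learner is exactly
\[
\omega(0)=\max\Big\{\min_z\E\, r(z,V)\ :\ (V,Y)\text{ admissible},\ \E[V|Y]\text{ constant}\Big\}.
\]
\end{corollary}

A link can therefore be learned efficiently in this regime if and only if the following holds: whenever the label says nothing about the mean of the score, one output is optimal for almost all scores.

\begin{remark}[The range of $n$ is sharp]
For $\sigma(v)=2v^2-1$, the function $2\langle w,x\rangle^2-1$ is linear in $p^2+1$ bounded features and has $\ell_1$ norm at most $2D^2+1$. Thm.~\ref{th:upper} and Prop.~\ref{prop:monotone}, applied with the identity link, give excess risk $O((D^4\log p/n)^{1/4})$. Since $\omega(0)=\frac12$, Thm.~\ref{th:lower} cannot extend to $n\gg D^4\log p$.
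\end{remark}

Two limitations should be noted. The lower bound is for $\ell_1$-bounded scores, and we do not claim it for kernel scores. Also, the risk bound of Thm.~\ref{th:upper} depends on $d$ and $|\calY|$ only through $\omega$, but the exponent in its running time depends on the size of the fixed problem.

\subsection{What a Convex Surrogate Can Achieve}

A \emph{convex surrogate method} consists of a continuous loss $S:K\times\calY\to\R$, convex in its first argument, and a measurable decoding $\alpha:K\to\Prob(\calZ)$. Its \emph{bias} is the supremum of $\exc(\alpha\circ g)$ over all well-specified $\rho$ and all $g:\calX\to K$ with
\[
\E S(g(X),Y)\le\E S(\gstar(X),Y).
\]
Equivalently, it is the worst excess risk of a population minimizer of $S$ over an arbitrary class containing $\gstar$. Let $\ecvx$ be the infimum of the bias over all convex surrogate methods. If $\sigma$ comes from a $\phi$-calibrated surrogate in the sense of \cite{nbr}, then $\gstar$ is the unique minimizer of the surrogate risk, and $\ecvx=0$.

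For $U,V\in K$, write $U\preceq_YV$ if $\E[F(U)|Y]\le\E[F(V)|Y]$ for every continuous convex $F$.

\begin{theorem}[Exact price of convexity]\label{th:convex}
With maxima taken over admissible triples such that $U\in K$,
\[
\ecvx=\max\{R:\ U\preceq_YV\},\qquad \omega(0)=\max\{R:\ \E[V|U,Y]=U\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}. By Jensen's inequality, the second constraint implies the first, so $\omega(0)\le\ecvx$. The difference is that a convex surrogate only compares the laws of $(U,Y)$ and $(V,Y)$, while pseudo-labels also use the coupling between $U$ and $V$.

\section{Analysis of Specific Links}\label{sec:examples}

We now evaluate these quantities in three cases. The proofs are in Appendix~\ref{app:examples}.

\paragraph{Canonical, monotone and linear-fractional links.} It is enough for a link to be monotone around each point, after a linear map that may depend on the point.

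\begin{proposition}\label{prop:monotone}
Suppose that for each $u\in K$ there is a linear map $A_u$ with $\|A_u\|\le B$ and
\[
\langle A_u(\sigma(v)-\sigma(u)),v-u\rangle\ge\|\sigma(v)-\sigma(u)\|^2\qquad\text{for all }v\in K.
\]
Then $\omega(s)\le2c_\psi\sqrt{Bc_\phi}\;s^{1/4}$.
\end{proposition}

For a canonical link $\sigma=\nabla h^*$ with a $(1/B)$-strongly convex potential $h$, one can take $A_u=B\cdot\mathrm{Id}$. Thm.~\ref{th:upper} then gives excess risk $2c_\psi\sqrt{Bc_\phi\kappa D}\,n^{-1/4}$. This recovers the rate of \cite[Sec.~4.4]{nbr}, for instance for conditional random fields.

The proposition also covers all Lipschitz strongly monotone links. It further covers links $\sigma(v)=(Pv+p_0)/(\langle w,v\rangle+w_0)$ with a positive denominator, which need not be monotone. For those, take $A_u$ to be a large multiple of $(P-\sigma(u)w^\top)^\top$.

\paragraph{Scalar links.} In dimension one, the monotonicity assumed in \cite{isotron,kakade} is necessary.

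\begin{proposition}\label{prop:scalar}
Let $d=1$, $\calY=\{-1,1\}$ and $\phi(y)=y$. Then $\omega(0)=0$ for every loss if and only if $\sigma$ is monotone.
\end{proposition}

\paragraph{Multilabel classification.} With two labels, it is already different for a link to be invertible, to be efficiently learnable, and to have a convex surrogate. Let $\calY=\calZ=\{-1,1\}^2$ with $\phi(y)=y$ and the Hamming loss $L(z,y)=\frac12-\frac14\langle z,y\rangle$. Identify $\R^2$ with $\mathbb C$, and let $K$ be the unit disc.

\begin{proposition}\label{prop:twist}
The following links are diffeomorphisms onto their images.
\begin{itemize}
\item[(1)] For $\sigma(v)=\frac1{100}\big(1+i\,\frac{8|v|^2-5}{12}\big)v$, we have $\omega(s)=O(s^{1/4})$ and $\ecvx>0$.
\item[(2)] For $\sigma(v)=\frac12e^{4\pi i|v|^2/3}\,v$, we have $\omega(0)\ge\frac3{10\pi}$.
\end{itemize}
\end{proposition}

The first link is learned at the same rate as a conditional random field, although no potential turns it into a convex surrogate. Composing the second link with the squared distance gives a smooth non-convex surrogate with a quadratic calibration function. Nevertheless, in the regime of Cor.~\ref{cor:exact}, every polynomial-time learner eventually has worst-case excess Hamming risk above $0.09$.

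\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{The Modulus and the Pseudo-Labels}
\item[\textbf{B.}] \emph{Lower Bounds}: the hard distributions, the reduction, statistical queries, and the limiting risk
\item[\textbf{C.}] \emph{Convex Surrogates}
\item[\textbf{D.}] \emph{Specific Links}
\end{itemize}

\section{The Modulus and the Pseudo-Labels}\label{app:modulus}

A law $\pi$ of $(V,Q)$ on $\calA$ defines an admissible pair by drawing $Y\sim Q$. Every admissible pair arises in this way, with $Q$ the law of $Y$ given $V$.

We will also use Hoffman's error bound \cite{hoffman}. It gives a constant $C$, depending only on $\phi$, such that for all $q\in\Prob(\calY)$ and $\mu'\in\calM$,
\begin{equation}\label{eq:hoffman}
\text{there is }q'\in\Prob(\calY)\text{ with }\mu(q')=\mu'\text{ and }\|q-q'\|_1\le C\|\mu(q)-\mu'\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
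For a pair we have
\[
R=\min_z\E\, r(z,V),\qquad\Delta=\sum_y\frac{\|\E[VQ_y]\|^2}{\E Q_y}-\Big\|\sum_y\E[VQ_y]\Big\|^2,
\]
with $0/0=0$. These are functions of the finitely many moments $\E\, r(z,V)$, $\E Q_y$ and $\E[VQ_y]$. They are continuous, because $\|\E[VQ_y]\|\le\E Q_y$.

The moment vector ranges over the convex hull of a compact set. By Carath\'eodory's theorem, this hull is compact and each of its points comes from a law $\pi$ with a bounded number of atoms. So the values $(\Delta,R)$ of pairs form a compact set $\mathcal C\subset\R^2$. It contains $(0,0)$, obtained from a constant $V$.

The value $(\Delta,R)$ of a triple is the average of the values of the pairs obtained by conditioning on $U$. Triples therefore fill exactly the compact convex set $\operatorname{conv}\mathcal C$, and three values of $U$ suffice. It follows that the supremum is attained and that $\omega$ is concave, non-decreasing and upper semicontinuous. Hence it is continuous.
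\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:pseudo}]
For $(\alpha,m)\in\Prob(\calZ)\times K^{\calY}$ and $\pi\in\Prob(\calA)$, let
\[
J(\alpha,m;\pi)=\E_\pi\big[r(\alpha,V)+\lambda\|m(Y)-V\|^2-\lambda\|u-V\|^2\big].
\]
This function is continuous, convex in $(\alpha,m)$ and affine in $\pi$, and both domains are compact and convex. By the minimax theorem \cite{sion}, the minimum over $(\alpha,m)$ and the maximum over $\pi$ can be exchanged.

For fixed $\pi$, the best choice is $m(y)=\E[V|Y=y]\in K$. It gives $\E\|m(Y)-V\|^2=\E\|V-\E V\|^2-\Delta$. Therefore
\begin{equation}\label{eq:value}
\min_{\alpha,m}\max_\pi J=\max_\pi\big\{R-\lambda\Delta-\lambda\|u-\E V\|^2\big\}\le\omega^\sharp(\lambda).
\end{equation}
Let $(\alpha_u,m_u)$ be the lexicographically smallest minimizer, which is a Borel function of $u$. Taking $\pi$ to be a point mass gives \eqref{eq:pseudo}.
\end{proof}

\begin{proof}[Running time in Thm.~\ref{th:upper}]
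Let $s=\beta D^2/n$. Since $0\le\omega\le1$, we have $0\le\lambda\le1/s\le n$. By \eqref{eq:step}, $B_t\le D^2/2+2n/\beta$, so $\|\Theta_t\|$ and $\|u_t\|$ are polynomially bounded.

The problem $\min_{\alpha,m}\max_{(v,q)\in\calA}$ thus has a fixed dimension and a polynomially bounded Lipschitz constant. It can be solved to any inverse polynomial accuracy by grid search. For the inner maximum, take a grid of points $v$ and the vertices of the polytopes $\{q:\mu(q)=\sigma(v)\}$. This is accurate by \eqref{eq:hoffman}.

By \eqref{eq:value}, $\omega^\sharp(\lambda)$ is the maximum of this min-max value over $u\in K$. So an approximate minimizer $\lambda\in[0,n]$ of $\omega^\sharp(\lambda)+\lambda s$ can also be found by grid search. All errors enter the risk bound additively, and their total can be kept below $1/n$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Throughout this section $n$ is large, and
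\[
\Lambda=\log n,\qquad s=\frac{D^2}{n\Lambda^8},\qquad N=\Big\lfloor\frac{D^2}{\Lambda^7}\Big\rfloor,\qquad\theta=\frac1{\Lambda^2\sqrt N},\qquad M=n^{18}.
\]
Fix a triple $(U,V,Y)$ as in Lemma~\ref{lem:omega}, with $R=\omega(s)$ and $\Delta\le s$. Put $V'=V-\E[V|U]$. Then $\|V'\|\le2$ and $\E\|\E[V'|U,Y]\|^2=\Delta$.

If $\omega(1)=0$, then $\omega$ vanishes and there is nothing to prove. Otherwise concavity gives $R\ge s\,\omega(1)\ge\omega(1)\Lambda^2/\sqrt n$, so
\begin{equation}\label{eq:Rlarge}
R\sqrt n\to\infty .
\end{equation}
Let $L_0$ be the smallest risk of a decision based on $U$ alone. With $\ell^\star(v)=\min_z\langle\psi(z),\sigma(v)\rangle+c$, admissibility gives $\E\,\ell^\star(V)=L_0-R$.

\subsection{The Hard Distributions}

Let $I=(I_1,\dots,I_d)$ be a tuple of subsets of $\{1,\dots,M\}$. Under $P_I$, draw $(U,V,Y)$ and set
\[
\xi_{aj}=\theta\,V'_a\,1(j\in I_a)+G_{aj},\qquad a\le d,\ j\le M,
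\]
where the $G_{aj}$ are independent standard Gaussians. Let $P_0$ be the case in which all $I_a$ are empty.

The input $X\in[-1,1]^p$ is built as follows. Its first $dM$ coordinates $X_{aj}$ are the numbers $\xi_{aj}/\Lambda$, clipped to $[-1,1]$ and rounded to multiples of $n^{-4}$. Its last three coordinates are the indicator vector of $U$.

Under $P_0$, $X$ and $Y$ are independent given $U$. Hence \emph{every predictor has risk at least $L_0$ under $P_0$}.

\begin{lemma}\label{lem:hard}
Suppose that $|I_a|\ge n^8$ for all $a$. Then there is $\rho_I\in\calP_1(p,D)$ within total variation $O(n^{-2})$ of the law of $(X,Y)$ under $P_I$, whose optimal risk is at most $L_0-R+O(n^{-2})$.
\end{lemma}

\begin{proof}
Define the matrix $W_0$ by
\[
(W_0X)_a=\frac{\Lambda}{\theta|I_a|}\sum_{j\in I_a}X_{aj}+\E[V_a|U].
\]
The last term is linear in the indicator vector of $U$. We have $\|W_0\|_1\le d\Lambda^3\sqrt N+3\sqrt d\le D$.

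Let $E$ be the event $\|W_0X-V\|\le n^{-3}$. Three things separate $W_0X$ from $V$.
\begin{itemize}
\item[-] Clipping occurs with probability at most $2dMe^{-(\Lambda-1)^2/2}$.
\item[-] Rounding moves $W_0X$ by at most $Dn^{-4}\le n^{-7/2}$.
\item[-] The Gaussian noise in coordinate $a$ has standard deviation $1/(\theta\sqrt{|I_a|})\le n^{-7/2}$.
\end{itemize}
Hence $P_I(E^c)=O(n^{-2})$.

Let $W=(1-n^{-2})W_0$. On $E$ we have $\|WX-V\|\le2n^{-2}$. Moreover $WX=(1-n^{-2})V+n^{-2}e$ with $\|e\|\le1/n$. Since $0$ is interior to $K$, this gives $WX\in K$.

To define $\rho_I$, draw $(U,V,X)$ from $P_I$ conditioned on $E$. Under $P_I$ the label has a conditional law $Q$ with $\mu(Q)=\sigma(V)$. Draw it instead from a law $Q'$ with $\mu(Q')=\sigma(WX)$ and $\|Q-Q'\|_1=O(n^{-2})$. Such a law exists by \eqref{eq:hoffman}, because $\sigma$ is Lipschitz.

Then $\rho_I$ is well specified with score $Wx$, and the bound on total variation follows. Its optimal risk is $\E[\ell^\star(WX)|E]=\E\,\ell^\star(V)+O(n^{-2})$.
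\end{proof}

\subsection{Reduction from Bipartite Planted Clique}

\begin{proof}[Proof of part (1) of Thm.~\ref{th:lower}]
Suppose that, for some $\gamma\in(0,1)$ and infinitely many $n$, a polynomial-time learner has expected excess risk at most $(1-\gamma)R$ on all of $\calP_1(p,D)$.

We use Assumption~\ref{as:bpc} with $b=\lfloor N/\Lambda\rfloor$ blocks of size $N$, $M'=dM$ columns and $k=2dn^8$. These parameters satisfy its conditions. Split the columns into $d$ groups of size $M$. Under $H_1$, let $I_a$ be the set of planted columns in group $a$. By Chebyshev's inequality, with probability $1-o(1)$ all $|I_a|$ are at least $n^8$. We condition on such a choice of columns, and on the planted rows.

Each block will produce $N'=\lceil2n/b\rceil$ examples. Since $N'\sim2n\Lambda^8/D^2$ and $D^4\ge n\Lambda^{20}$,
\begin{equation}\label{eq:Nprime}
N'\le N\qquad\text{and}\qquad N'\Delta\le3 .
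\end{equation}

\emph{Step 1: from bits to Gaussians.} Let $\nu=\Lambda^{-3/4}$, and let $f$ be the standard Gaussian density. Let $f_1$ be the density of $\mathcal N(\nu,1)$ conditioned on $[-\Lambda^{2/3},\Lambda^{2/3}]$. Since $\nu\Lambda^{2/3}\to0$, we have $f_1\le2f$, so $f_0=2f-f_1$ is also a density. Both can be sampled by rejection from $f$.

Replace each entry equal to $1$ by an independent draw from $f_1$, and each entry equal to $0$ by a draw from $f_0$. A fair bit becomes exactly $\mathcal N(0,1)$. A planted entry becomes $\mathcal N(\nu,1)$ up to total variation $e^{-\Omega(\Lambda^{4/3})}$, and there are only polynomially many entries. So, up to total variation $o(1)$ overall, the $N\times M$ submatrix of a given block and of column group $a$ is
\[
\Gamma^a=G^a\quad\text{under }H_0,\qquad\Gamma^a=\nu\,e_{i^\star}\mathbf 1_{I_a}^\top+G^a\quad\text{under }H_1 .
\]
Here $i^\star$ is the planted row of the block, and all the matrices $G^a$ are independent and standard Gaussian.

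\emph{Step 2: a rotation sampled from the posterior.} Do the following independently in each block. For each $t\le N'$, draw $(U_t,Y_t)$ from the law of $(U,Y)$. Then draw $V'_{t1},\dots,V'_{tN}$ independently from the law of $V'$ given $(U,Y)=(U_t,Y_t)$. For $a\le d$, let $T^a$ be the $N'\times N$ matrix with entries $(V'_{ti})_a$, and put $A^a=(\theta/\nu)T^a$.

We claim that $\|A^a\|_{\mathrm{op}}=o(1)$. Let $w_t=\E[V'|U=U_t,Y=Y_t]$. Given all the $(U_t,Y_t)$, the mean of $T^a$ has rank at most one and norm at most $(N\sum_t\|w_t\|^2)^{1/2}$. The variables $\|w_t\|^2$ are independent and lie in $[0,4]$. By \eqref{eq:Nprime}, their sum has mean at most $3$. Hence $\E\exp(\sum_t\|w_t\|^2)=O(1)$, and the sum exceeds $2\Lambda$ with probability $O(n^{-2})$.

The centered part of $T^a$ has conditionally independent bounded entries, and $N'\le N$. Its norm is therefore $O(\sqrt N)$ with probability at least $1-2e^{-N}$ \cite[Thm.~4.4.5]{vershynin}. There are at most $n$ blocks. So with probability $1-o(1)$, all the matrices satisfy
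\[
\|A^a\|_{\mathrm{op}}=O\big(\theta\nu^{-1}\sqrt{N\Lambda}\big)=O(\Lambda^{-3/4}).
\]
We abort if any of these norms exceeds $\frac12$.

\emph{Step 3: the examples.} With fresh standard Gaussian $N'\times M$ matrices $\widetilde G^a$, set
\[
\Xi^a=A^a\Gamma^a+\big(\mathrm{Id}-A^a(A^a)^\top\big)^{1/2}\widetilde G^a .
\]
Condition on all the draws of Step 2. Under $H_0$, the $\Xi^a$ are independent standard Gaussian matrices. Under $H_1$ they have the same noise, and entry $(t,j)$ of $\Xi^a$ has mean $\theta\,(V'_{ti^\star})_a1(j\in I_a)$.

The triples $(U_t,V'_{ti^\star},Y_t)$ are independent copies of $(U,V',Y)$. Build the input $X_t$ from $U_t$ and $\xi_{aj}=\Xi^a_{tj}$ as above, and keep $2n$ of the examples $(X_t,Y_t)$ from all the blocks. Up to total variation $o(1)$, they are independent draws from $P_0$ under $H_0$, and from $P_I$ under $H_1$. By Lemma~\ref{lem:hard}, we may replace $P_I$ by $\rho_I$ at a further cost $O(1/n)$.

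\emph{Step 4: the test.} Train the learner on the first $n$ examples. Declare $H_1$ if its average loss on the other $n$ is at most $L_0-\gamma R/4$.

Under $H_0$ its risk is at least $L_0$. By Hoeffding's inequality and \eqref{eq:Rlarge}, we declare $H_1$ with probability $o(1)$.

Under $H_1$, Markov's inequality shows that its excess risk is at most $(1-\gamma/2)R$ with probability at least $\gamma/2$. Its risk is then at most $L_0-\gamma R/2+O(n^{-2})$. So we declare $H_1$ with probability at least $\gamma/2-o(1)$.

The test has polynomial size. The law of the triple has a bounded number of parameters, which are hard-wired. The learner only sees discrete variables and roundings of Gaussians of unit variance. Carrying out the steps with polynomially many bits of precision thus changes the law of its input by $o(1)$. This contradicts Assumption~\ref{as:bpc}.
\end{proof}

\subsection{Statistical Queries}

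\begin{proof}[Proof of part (2) of Thm.~\ref{th:lower}]
We use the average correlation method of \cite{feldman}. Take all $I_a$ equal to one uniformly random set $I$ of size $n^8$. Let $\mathcal L_I$ be the likelihood ratio of $P_I$ to $P_0$ on the variables $(U,Y,\xi)$. Let $V''$ be a conditionally independent copy of $V'$ given $(U,Y)$. A Gaussian integral gives
\[
\E_0[\mathcal L_I\mathcal L_{I'}]-1=\chi(|I\cap I'|),\qquad\chi(j)=\E\exp\big(\theta^2j\langle V',V''\rangle\big)-1 .
\]
We have $\E\langle V',V''\rangle=\Delta\le s$, $|\langle V',V''\rangle|\le4$ and $\theta^2\sim\Lambda^3/D^2$. For $j\le\Lambda$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ yields
\[
\chi(j)\le\theta^2\Lambda s+16\,\theta^4\Lambda^2=o(1/n).
\]
For all $j$ we have $\chi(j)\le e^j$. For independent $I$ and $I'$, the probability that $|I\cap I'|\ge j$ is at most $(n^{16}/M)^j=n^{-2j}$.

Let $\mathcal F$ be any family of sets with probability at least $n^{-\Lambda/2}$, and let $\mathcal L_{\mathcal F}$ be the average of $\mathcal L_I$ over $\mathcal F$. The bounds above give
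\begin{equation}\label{eq:chi}
\E_0(\mathcal L_{\mathcal F}-1)^2\le o(1/n)+n^{\Lambda}\sum_{j>\Lambda}(e/n^2)^j\le\frac1{16n}.
\end{equation}

Fix a query $F$, with mean $w_0$ under $P_0$. We claim that, with probability at least $1-2n^{-\Lambda/2}$ over $I$,
\begin{equation}\label{eq:query}
|\E_{P_I}F-w_0|\le\tfrac14\sqrt{\Var_0(F)/n}.
\end{equation}
Otherwise, the sets violating \eqref{eq:query} with one of the two signs would form a family $\mathcal F$ as above. The Cauchy--Schwarz inequality applied to $\E_0[(F-w_0)(\mathcal L_{\mathcal F}-1)]$ would then contradict \eqref{eq:chi}.

Suppose that \eqref{eq:query} holds. Let $w$ be the mean of $F$ under $\rho_I$, let $\tau=\max\{1/n,\sqrt{w(1-w)/n}\}$, and let $\delta=|w-w_0|$. We have $\Var_0(F)\le w_0(1-w_0)\le w(1-w)+\delta$. With Lemma~\ref{lem:hard}, this gives $\delta\le\tau/4+\sqrt{\delta\tau}/4+o(\tau)$, so $\delta\le\tau$. Thus $w_0$ is a valid answer for $\rho_I$.

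Let the oracle answer $w_0$ whenever this is valid. Fix the learner's random bits, and run it with the answers of $P_0$. This defines a list of queries and a predictor $f$, none of which depends on $I$. Append the query $L(f(x),y)$, averaged over any randomness of $f$.

By a union bound, with probability $1-o(1)$ over $I$, all these queries satisfy \eqref{eq:query}. In that case the learner outputs $f$ on $\rho_I$, and the risk of $f$ is at least $L_0-n^{-1/2}$. By Lemma~\ref{lem:hard} and \eqref{eq:Rlarge}, its excess risk is at least $(1-o(1))R$. Excess risks are non-negative, so averaging over $I$ and the random bits proves the claim.
\end{proof}

\subsection{The Limiting Risk}

\begin{proof}[Proof of Cor.~\ref{cor:exact}]
Here $\beta D^2/n\to0$. The statement on polynomial time follows from Thms.~\ref{th:upper} and~\ref{th:lower} and the continuity of $\omega$. A triple with $\Delta=0$ is a mixture of pairs with $\Delta=0$, which gives the formula for $\omega(0)$.

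For the minimax risk, extend $\sigma$ to $\R^d$ by projecting onto $K$. Let $\widehat W$ minimize $\sum_t\|\sigma(Wx_t)-\phi(y_t)\|^2$ over $\|W\|_1\le D$. This loss is Lipschitz in $Wx_t$. By symmetrization and the vector contraction inequality \cite{maurer}, its expected excess risk satisfies
\[
\E\|\sigma(\widehat WX)-\sigma(\gstar(X))\|^2=O\big(D\sqrt{\log p/n}\big)=o(1).
\]
Let $z(u)$ minimize $\langle\psi(z),\sigma(u)\rangle$. Comparing $z(u)$ with $z(v)$ gives
\begin{equation}\label{eq:plugin}
r(z(u),v)\le2c_\psi\|\sigma(u)-\sigma(v)\| .
\end{equation}
So the excess risk of $x\mapsto z(\widehat Wx)$ tends to $0$.
\end{proof}

\section{Convex Surrogates}\label{app:convex}

\begin{proof}[Proof of Thm.~\ref{th:convex}]
Let $\varepsilon_1$ be the supremum of $R$ over admissible triples with $U\preceq_YV$. Given such a triple, take $X=(U,V)$, $\gstar(X)=V$ and $g(X)=U$. For every convex $S$, the surrogate risk of $g$ is at most that of $\gstar$. Every decoding of $g$ has excess risk at least $R$. Hence $\ecvx\ge\varepsilon_1$.

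For the converse, let $\pi$ range over the laws of $(U,V,Q)$ on the compact set $K\times\calA$, with $Y\sim Q$. Let $(S,\alpha)$ range over the convex surrogate methods with continuous $\alpha$. Set
\[
J(S,\alpha;\pi)=\E_\pi\big[r(\alpha(U),V)+S(V,Y)-S(U,Y)\big].
\]
This function is affine and continuous in each of $(S,\alpha)$ and $\pi$, and $\pi$ ranges over a compact convex set. By the minimax theorem \cite{sion}, $\inf_{S,\alpha}\max_\pi J=\max_\pi\inf_{S,\alpha}J$.

If $U\preceq_YV$ fails, scaling a suitable $S$ shows that the inner infimum is $-\infty$. If it holds, then $S=0$ is optimal. The infimum over $\alpha$ then equals $R$, because continuous decodings are dense among measurable ones in $L^1$ of the law of $U$. So the common value is $\varepsilon_1$, and the supremum defining $\varepsilon_1$ is attained.

Thus, for each $\delta>0$, there is a method with $J\le\varepsilon_1+\delta$ for all $\pi$. Apply this to the law of $(g(X),\gstar(X),\rho(\cdot|X))$. It gives
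\[
\exc(\alpha\circ g)\le\varepsilon_1+\delta+\E S(g(X),Y)-\E S(\gstar(X),Y).
\]
The bias of this method is at most $\varepsilon_1+\delta$, so $\ecvx=\varepsilon_1$.

For the second formula, $\E[V|U,Y]=U$ implies $\Delta=0$, and so $R\le\omega(0)$. Equality holds for an optimal pair with $\Delta=0$, taking $U=\E V$.
\end{proof}

\section{Specific Links}\label{app:examples}

\begin{proof}[Proof of Prop.~\ref{prop:monotone}]
Consider an admissible pair and let $u=\E V$. Using $\E[V-u]=0$ and admissibility,
\[
\E\|\sigma(V)-\sigma(u)\|^2\le\E\langle A_u\sigma(V),V-u\rangle=\E\langle A_u\phi(Y),\E[V|Y]-u\rangle\le Bc_\phi\sqrt\Delta .
\]
By \eqref{eq:plugin}, $R\le2c_\psi\sqrt{Bc_\phi}\,\Delta^{1/4}$. This bound is concave in $\Delta$, so it extends to triples.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:scalar}]
Since $Y$ is binary, a pair has $\Delta=0$ if and only if $\operatorname{Cov}(V,\sigma(V))=0$. With $\widetilde V$ an independent copy of $V$, this covariance equals $\frac12\E(V-\widetilde V)(\sigma(V)-\sigma(\widetilde V))$. If $\sigma$ is monotone, it vanishes only when $\sigma(V)$ is constant, and then $R=0$.

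If $\sigma$ is not monotone, there are $v_1<v_2<v_3$ such that $\sigma(v_2)$ is strictly above, or strictly below, both $\sigma(v_1)$ and $\sigma(v_3)$. The uniform laws on $\{v_1,v_2\}$ and on $\{v_2,v_3\}$ have covariances of opposite signs. So some mixture of the two, with positive weights, has covariance zero. This mixture has $R>0$ for a cost-sensitive binary loss whose threshold lies strictly between $\sigma(v_1)$ and $\sigma(v_2)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:twist}]
In both parts, let $V$ have a uniform angle and an independent radius, equal to $\frac12$ with probability $\frac45$ and to $1$ with probability $\frac15$. Each radius contributes $\frac15$ to $\E|V|^2$.

At a score $v$, give the label $y$ probability $\frac14(1+\langle y,\sigma(v)\rangle)$, so that its mean is $\sigma(v)$. Note that $\langle y,\sigma\rangle=\frac12(\bar y\sigma+y\bar\sigma)$. Let $H$ be $V$ times any complex function of $|V|$. Averaging over the angle gives $\E H=\E[H\sigma(V)]=0$, and hence
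\begin{equation}\label{eq:angle}
\E[H\,1(Y=y)]=\tfrac y8\,\E\big[H\,\overline{\sigma(V)}\big].
\end{equation}

\emph{Part (2).} The map $2\sigma$ rotates each circle by an angle that depends smoothly on $|v|^2$, so it is a diffeomorphism. The angles at the two radii differ by $\pi$, so $\E[V\overline{\sigma(V)}]=0$. By \eqref{eq:angle}, $\Delta=0$. Since $\E\sigma(V)=0$,
\[
R=\tfrac14\E\|\sigma(V)\|_1=\tfrac1\pi\E|\sigma(V)|=\tfrac3{10\pi}.
\]

\emph{Part (1).} Write $\tau(v)=(8|v|^2-5)/12$, and let $\mathsf J$ be the rotation by $\pi/2$. The Jacobian of $100\,\sigma$ is $\mathrm{Id}+\tau(v)\mathsf J+\frac43\mathsf Jvv^\top$. Its symmetric part has eigenvalues $1\pm\frac23|v|^2\ge\frac13$. So $\sigma$ is strongly monotone, and in particular a diffeomorphism. Prop.~\ref{prop:monotone} gives $\omega(s)=O(s^{1/4})$.

We now build a triple for Thm.~\ref{th:convex}. We have $\tau(V)=-\frac14$ on the inner circle and $\tau(V)=\frac14$ on the outer one. Let $U=V/(1-i\tau(V))$, which has the same law as $\frac4{\sqrt{17}}V$. Then
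\[
\E\big[(V-U)\overline{\sigma(V)}\big]=-\tfrac i{100}\,\E\big[\tau(V)|V|^2\big]=0 .
\]
By \eqref{eq:angle}, $U$ and $V$ have the same mean given $Y$.

To check that $U\preceq_YV$, we may therefore subtract an affine function from a convex $F$, and assume $F\ge0$ and $F(0)=0$. Convexity then gives $\E F(U)\le\frac4{\sqrt{17}}\E F(V)$. Also $|\langle y,\sigma(V)\rangle|\le\sqrt{34}/400<0.015$. Hence, for every $y$,
\[
4\,\E[F(U)1(Y=y)]\le1.015\cdot\tfrac4{\sqrt{17}}\,\E F(V)\le0.985\,\E F(V)\le4\,\E[F(V)1(Y=y)].
\]

Finally, mix this triple equally with the one in which $U$ has the same law but the true score equals $U$. The mixture is admissible and still satisfies the convex order constraint.

Given $U=u$, the conditional mean of the label is $\frac{17}{1600}u$ in the first component and $\frac1{100}(1+i\tau(u))u$ in the second. Since $|u|^2\in\{\frac4{17},\frac{16}{17}\}$, we have $\tau(u)\ne0$. The angle of $U$ is uniform, so with positive probability these two vectors lie in different open quadrants. No output is then optimal for both. Thus $R>0$, and Thm.~\ref{th:convex} gives $\ecvx>0$.
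\end{proof}

\end{document}
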